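\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks[1]
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}
\title{A Sharp Threshold for Noise Amplification in Push-Sum with Long, Nearly Uniform Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Push-Sum estimates an average as the ratio of a sum to a weight. Under random delays, messages arrive in bunches, and between bunches a node keeps giving its weight away. We ask how small the weights become. The network is fixed and strongly connected, and the delays are independent, with distributions within a constant factor of uniform on $\{0,\ldots,B\}$. Let $\kappa$ be the minimum over the nodes of $d_i/\log(1/p_{ii})$, where $d_i$ is the in-degree and $p_{ii}>0$ is the share that node $i$ keeps. As $B$ grows, the steady-state moments of order $-r$ of the normalized weights stay bounded at all nodes if and only if $r<\kappa$. For $r>\kappa$ they grow exponentially at some node. The constants involve the smallest stationary flow of the protocol, but not the number of nodes. It follows that, on a given network with independent additive noise in the sums, the worst steady-state mean square error is of order $B^2$ if $\kappa>2$ and exponential in $B$ if $\kappa<2$. For equal shares on an undirected network, the first case occurs exactly when every node has at least three neighbours.
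\end{abstract}

\section{Introduction}

This article examines the denominator of the Push-Sum algorithm~\cite{kempe} in the random delay model of Tsianos and Rabbat~\cite{TR}. In that model every message draws its own delay, so a node may receive several messages from a neighbour in one iteration and none in the next. It is shown in~\cite{TR} that Push-Sum still converges to the true average. However, a node that receives nothing for $K$ iterations multiplies its weight by $p_{ii}^K$. We determine how often the weights are small, and what this does to the estimates.

The question matters whenever Push-Sum is a component of another algorithm. In distributed optimization and tracking, each node adds a new, usually noisy, term to its sum at every iteration. A term $\xi$ added at node $i$ moves its estimate by $\xi/w_i$, where $w_i$ is its weight. Noise amplification is therefore governed by negative moments of the weights, and a guarantee of convergence for fixed inputs does not say how large these are.

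A heuristic suggests the answer. When delays are spread over a long interval, arrivals at node $i$ resemble a Poisson process of rate $d_i$. A silence of length $K$ then has probability about $e^{-d_iK}$, which corresponds to a power law with exponent
\begin{equation}\label{eq:kappa}
\kappa_i=\frac{d_i}{\log(1/p_{ii})},\qquad\text{and we set}\quad \kappa=\min_i\kappa_i .
\end{equation}
The difficulty is to exclude every other way of starving a node. Weights are correlated across nodes and over time, and delays can also drain a whole region of the network.

\subsection{Contributions}

All results concern the steady state on a fixed strongly connected network with positive self-weights and independent delays of at most $B$. Constants depend on a lower bound $\eta$ for the stationary flows of the protocol, and not otherwise on the number of nodes. For equal shares on an undirected network, $\eta=1/(d_{\max}+1)$. Let $W_i$ be the weight of node $i$ divided by its mean.

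\textit{Arbitrary delay distributions---A uniform tail bound:} The probability that $W_i\le\epsilon$ is bounded by a power of $\epsilon$ that depends only on $\eta$ (Theorem~\ref{thm:any}).

\textit{Nearly uniform delays---The critical exponent:} Suppose the delay distributions are within a constant factor of uniform and $B$ is large. Then $\max_i\E W_i^{-r}$ is bounded for $r<\kappa$, at least of order $\sqrt B$ for $r=\kappa$, and at least exponential in $B$ for $r>\kappa$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\textit{Noise---A threshold on degrees and self-weights:} For the same delays and independent additive noise, the mean square error is between $cB^2$ and $CB^2/\gamma$ at every node if $\kappa>2$. Here $\gamma$ is the algebraic connectivity. If $\kappa<2$, the error is exponentially large at some node (Theorem~\ref{thm:noise}). Keeping two thirds of the mass at each node always gives $\kappa>2$.

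\subsection{Paper Organization}

Section~\ref{sec:previous} discusses earlier work and Section~\ref{sec:model} sets up the model. The weights are studied for arbitrary delay distributions in Section~\ref{sec:any} and for nearly uniform ones in Section~\ref{sec:uniform}. Section~\ref{sec:noise} treats noise, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:future} lists what remains open. One moment estimate is proved in the appendix.

\subsection{Notation}

A link from $j$ to $k$ is written $(j,k)$, and $\tau=B+1$. Logarithms are natural, and $\|X\|_\nu=(\E|X|^\nu)^{1/\nu}$. The positive constants $c$, $C$ and $B_0$ may change from line to line. They depend only on $\eta$, on $\kappa$, and on the exponent $r$ or $\nu$ under discussion.

\section{Previous Work}\label{sec:previous}

Push-Sum was introduced in~\cite{kempe} and extended to general graphs in~\cite{benezit}. Convergence to the average under bounded delays is proved in~\cite{TR,HC}. Analyses of gradient methods built on Push-Sum control the division through a worst-case lower bound on the weights; see~\cite{NO}, and~\cite{AR,SOP} for versions with delays. Such bounds are exponentially small in the delay bound multiplied by the diameter or the number of nodes.

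For random communication, \cite[Lemma 4]{RGLT} bounds the mean of $\log(1/w_i)$ by a quantity exponential in the number of nodes. Almost sure convergence rates are obtained in~\cite{GG,GK}. Those results need only that the weights do not decay exponentially in time~\cite[Lemma 2]{GK}. The error caused by lost messages is studied in~\cite{GH}. We know of no earlier bound on negative moments under random delays that is independent of the network size or subexponential in $B$.

Two of our ideas have precedents. If the weights of arriving messages were independent, the steady state would be a fixed point of a smoothing transform~\cite{DL}. Small values of such fixed points and of branching process limits are well understood~\cite{Liu,MO}, and the heuristic behind~\eqref{eq:kappa} comes from that theory. Its proofs rely on independent subtrees, which a network does not provide. Secondly, Frasca and Hendrickx~\cite{FH} bound the variance of a random consensus value by charging it to the decrease of disagreement. Lemma~\ref{lem:step} is an exponential form of that idea, for delays and for nonlinear functions of the state.

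\section{Push-Sum with Random Delays}\label{sec:model}

\subsection{The Model}

Let $G=(V,E)$ be a strongly connected directed graph with $n\ge2$ nodes, no loops, and in-degrees $d_i$. The protocol $P$ is column stochastic, and $p_{kj}>0$ exactly when $k=j$ or $(j,k)\in E$. The message sent on $(j,k)$ at time $t$ arrives at time $t+1+b_{jk}(t)$. All delays are independent, and $b_{jk}(t)$ has distribution $\mu_{jk}$ on $\{0,\ldots,B\}$. Starting from $w_k(0)=1$, the weights obey
\begin{equation}\label{eq:forward}
w_k(t)=p_{kk}w_k(t-1)+\sum_{j:(j,k)\in E}\ \sum_{t'\ge0:\ t'+1+b_{jk}(t')=t}p_{kj}w_j(t').
\end{equation}
The sums $s_k(t)$ start from the data, travel in the same messages and obey the same recursion. The estimate is $x_k(t)=s_k(t)/w_k(t)$. This is the Push-Sum model of~\cite{TR}, written without virtual delay nodes.

Let $\pi$ be the positive vector with $P\pi=\pi$ and $\max_j\pi_j=1$, and call $q_{jk}=p_{kj}\pi_j$ the flow from $j$ to $k$. We use two conditions with a common parameter $\eta>0$.
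\begin{itemize}
\item[(A1)] $q_{jk}\ge\eta$ whenever $k=j$ or $(j,k)\in E$.
\item[(A2)] $\eta/\tau\le\mu_{jk}(b)\le1/(\eta\tau)$ for every link and every $0\le b\le B$.
\end{itemize}
Every protocol satisfies (A1) for some $\eta$, and we assume it throughout. It implies that each $\pi_j$ and each positive entry of $P$ is at least $\eta$, that $p_{jj}\le1-\eta$, and that all degrees are at most $1/\eta$. Condition (A2) is assumed only where stated.

\subsection{Reversing Time}

Fix a node $i$ and a time $t$. Place a unit of mass at node $j$ at time $t-u$, and let $h_j(u)$ be the fraction of it held by $i$ at time $t$. Then $h_i(0)=1$, $h_j(0)=0$ for $j\ne i$, and $h_j(u)=0$ for $u<0$. With $\beta_{jk}(u)=b_{jk}(t-u)$ we have, for $u\ge0$,
\begin{equation}\label{eq:back}
h_j(u+1)=p_{jj}h_j(u)+\sum_{k:(j,k)\in E}p_{kj}H_{jk},\qquad H_{jk}=h_k\big(u-\beta_{jk}(u+1)\big).
\end{equation}
The law of this recursion does not depend on $t$, so we run it for all $u$. Then $w_i(t)$ is distributed as $\sum_jh_j(t)$. We call $(j,u)$ a \emph{slot}, and say that the link $(j,k)$ \emph{reads} the slot appearing in $H_{jk}$. Write $\E_u$ for expectation given $\beta(1),\ldots,\beta(u)$. Note that
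\begin{equation}\label{eq:line}
h_j(u+1)\ge p_{jj}h_j(u)\ge\eta h_j(u).
\end{equation}

Recursion~\eqref{eq:back} is a row stochastic consensus iteration with delays, and we recall its standard properties~\cite{NOz}. Let $h^+(u)$ and $h^-(u)$ be the largest and smallest values over the slots with times in $[u-B,u]$. The first is nonincreasing and the second is nondecreasing. By induction on the distance from $j$ to $k$, we have $h_j(u)\ge\eta^{u-v}h_k(v)$ for $v\ge0$ and $u\ge v+n\tau$. The same argument applies to $h-h^-(v)$ and to $h^+(v)-h$. Hence $h^+-h^-$ tends to zero geometrically, uniformly over the delays, and
\begin{equation}\label{eq:limit}
h_j(u)\to h_\infty\ge\eta^{(n+1)\tau}\quad\text{for every } j .
\end{equation}
Thus $w_i(t)$ converges in distribution, with all positive and negative moments, to $nh_\infty$. We define $\bar w_i=\E[nh_\infty]$ and $W_i=nh_\infty/\bar w_i$.

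For a function $f$ on $[0,1]$, put
\begin{equation}\label{eq:Psi}
\Psi_u(f)=\sum_k\pi_kf(h_k(u))+\sum_{(j,k)\in E}q_{jk}\sum_{a=1}^{B}\Pp(\beta_{jk}\ge a)\,f(h_k(u-a)).
\end{equation}
Each slot has coefficient at most $1$. The coefficients add up to a constant $Z\ge1$. Using $\pi_k=q_{kk}+\sum_{j:(j,k)\in E}q_{jk}$, we find
\begin{equation}\label{eq:incr}
\Psi_{u+1}(f)-\Psi_u(f)=\sum_j\pi_j\big[f(h_j(u+1))-p_{jj}f(h_j(u))\big]-\sum_{(j,k)\in E}q_{jk}\sum_{b=0}^B\mu_{jk}(b)f(h_k(u-b)).
\end{equation}
Let $M_u$ be $\Psi_u$ of the identity function. By~\eqref{eq:back} and~\eqref{eq:incr} it is a bounded martingale, with $M_0=\pi_i$ and $M_\infty=Zh_\infty$. Therefore
\begin{equation}\label{eq:W}
\bar w_i=n\pi_i/Z,\qquad W_i=M_\infty/\pi_i,\qquad h_\infty\le M_\infty\le W_i .
\end{equation}
Under (A2) we have $cn\tau\le Z\le n\tau$, so $\bar w_i$ is of order $1/\tau$. Most of the mass is in transit.

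\section{Arbitrary Delay Distributions}\label{sec:any}

Averaging increases $\Psi_u(f)$ when $f$ is concave, while the random choice of delays makes it fluctuate. Our first lemma shows that the increase pays for the fluctuation. Set $\lambda=\eta/16$, $c_0=\lambda\eta^2/8$ and
\begin{equation}\label{eq:D}
D_u(f)=\sum_{(j,k)\in E}\sum_{b=0}^B\mu_{jk}(b)\big[f(h_k(u-b))-f(h_j(u))\big]^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\phi:[0,1]\to[0,1]$ be convex and let $f=1-\phi^2$. Then
\[
\E_u\exp\big(-\lambda[\Psi_{u+1}(f)-\Psi_u(f)]\big)\le\exp\big(-c_0D_u(f)\big).
\]
\end{lemma}

\begin{IEEEproof}
Let $Y_{jk}=f(H_{jk})-f(h_j(u))\in[-1,1]$ and
\[
J_j=f(h_j(u+1))-p_{jj}f(h_j(u))-\sum_{k:(j,k)\in E}p_{kj}f(H_{jk}).
\]
By convexity, $J_j$ is at least the variance of the numbers $\phi(h_j(u))$ and $\phi(H_{jk})$ under the probabilities $p_{jj}$ and $p_{kj}$. Write the variance as a sum over pairs, and keep only the pairs that contain $h_j(u)$. This gives
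\begin{equation}\label{eq:J}
J_j\ge p_{jj}\sum_{k:(j,k)\in E}p_{kj}\big[\phi(H_{jk})-\phi(h_j(u))\big]^2\ge\frac\eta4\sum_{k:(j,k)\in E}p_{kj}Y_{jk}^2 .
\end{equation}
By~\eqref{eq:incr}, the increment of $\Psi$ equals $\sum_j\pi_jJ_j+\sum_Eq_{jk}(Y_{jk}-\E_uY_{jk})$. So $\lambda$ times the increment is at least $\sum_E(X_{jk}-\lambda q_{jk}\E_uY_{jk})$, where $X_{jk}=\lambda q_{jk}(Y_{jk}+\eta Y_{jk}^2/4)$.

The $X_{jk}$ are conditionally independent. They satisfy $|X_{jk}|\le1$ and $X_{jk}^2\le2\lambda^2q_{jk}Y_{jk}^2$. Since $e^{-X}\le1-X+X^2$ for $|X|\le1$, and $2\lambda=\eta/8$,
\[
\E_ue^{-X_{jk}}\le\exp\Big(-\lambda q_{jk}\E_uY_{jk}-\frac{\lambda\eta}{8}q_{jk}\E_uY_{jk}^2\Big).
\]
Multiply over the links and use $q_{jk}\ge\eta$.
\end{IEEEproof}

We apply this to $f_\theta(y)=1-e^{-y/\theta}$, for which $\phi(y)=e^{-y/(2\theta)}$. Roughly, $\Psi_u(f_\theta)$ counts the slots that exceed the threshold $\theta$ and can still be read. Lowering the threshold can only increase the count.

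\begin{lemma}\label{lem:gain}
Let $\theta_0\ge\theta_1\ge\cdots\ge\epsilon>0$, where $\theta_u$ is determined by $\beta(1),\ldots,\beta(u)$. Define the \emph{gain}
\[
\Gamma=c_0\sum_{u\ge0}D_u(f_{\theta_u})+\lambda\sum_{u\ge1}\big[\Psi_u(f_{\theta_u})-\Psi_u(f_{\theta_{u-1}})\big],
\]
all of whose terms are nonnegative. Then $\Pp(M_\infty\le\epsilon,\ \Gamma\ge g)\le e^{1-g}$ for every $g$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma_U$ consist of the terms with $u<U$ in the first sum and those with $u\le U$ in the second. Put $S_U=\exp(\Gamma_U-\lambda\Psi_U(f_{\theta_U}))$. Then $S_0\le1$ and
\[
S_{U+1}=S_U\exp\big(c_0D_U(f_{\theta_U})-\lambda[\Psi_{U+1}(f_{\theta_U})-\Psi_U(f_{\theta_U})]\big).
\]
By Lemma~\ref{lem:step}, $S_U$ is a supermartingale. Since $f_{\theta_U}(y)\le y/\epsilon$, Fatou's lemma gives $\E\exp(\Gamma-\lambda M_\infty/\epsilon)\le1$. The claim follows because $\lambda\le1$.
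\end{IEEEproof}

A threshold that follows the values at node $i$ already yields a power law.

\begin{thm}\label{thm:any}
Assume (A1). For every $B$, all delay distributions, every node $i$ and $0<\epsilon\le1$,
\[
\Pp(W_i\le\epsilon)\le e\,\epsilon^{\alpha},\qquad \alpha=\eta^2/(16e).
\]
\end{thm}

\begin{IEEEproof}
Take $\theta_u=\max\{\epsilon,\min_{0\le v\le u}h_i(v)\}$, so that $\theta_0=1$. If $\theta_u<\theta_{u-1}$, then $y=h_i(u)$ satisfies $p_{ii}\theta_{u-1}\le y\le\theta_u$ by~\eqref{eq:line}. Hence
\[
f_{\theta_u}(y)-f_{\theta_{u-1}}(y)=\int_{\theta_u}^{\theta_{u-1}}\frac y\theta e^{-y/\theta}\frac{d\theta}{\theta}\ge\frac{p_{ii}}{e}\log\frac{\theta_{u-1}}{\theta_u}.
\]
The slot $(i,u)$ has coefficient $\pi_i$ in $\Psi_u$, and $\pi_ip_{ii}\ge\eta$. If $W_i\le\epsilon$, then $h_\infty\le M_\infty\le\epsilon$ by~\eqref{eq:W}, so $\theta_u\to\epsilon$ and $\Gamma\ge\alpha\log(1/\epsilon)$. Apply Lemma~\ref{lem:gain}.
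\end{IEEEproof}

\section{Nearly Uniform Delays}\label{sec:uniform}

In this section we assume (A2). The upper bound rests on a dichotomy. If the largest value of $h$ falls quickly, then there have been long silences, and these have exponent $\kappa$. If it falls slowly while $h_\infty$ is small, then large and small values coexist for a long time. This produces a large gain, which Lemma~\ref{lem:gain} makes unlikely.

\subsection{Decay of the Largest Value}

\begin{lemma}\label{lem:path}
For $0<r<\kappa$ there is $A=A(\eta,\kappa,r)\ge1$ such that $\E[h^+(U)^{-r}]\le A^{1+U/\tau}$ for all $U\ge0$.
\end{lemma}

\begin{IEEEproof}
Let $\delta=(1-r/\kappa)/2$, and call a delay $b$ \emph{long} if $b+1>\delta\eta\tau$. By (A2), long delays have probability at least $1-\delta$ on every link.

We build a path of slots in stages, starting from $(i,0)$. From the current slot $(k,v)$, examine $(k,v+a)$ for $a=0,1,\ldots$ in turn. To examine this slot, go through the links $(j,k)$ and the long delays $b$ in a fixed order, and ask whether $\beta_{jk}(v+a+1+b)=b$. Stop at the first positive answer, and let $K$ be the value of $a$ at that moment. Move to the slot $(j,v+K+1+b)$. By~\eqref{eq:back}, its value is at least $\eta p_{kk}^Kh_k(v)$.

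A question determines the slot being examined, and the examined times increase strictly. So no question is repeated. After a positive answer about $\beta_{jk}(u)$, all later questions concern times greater than $u$. Each question therefore concerns a delay variable about which we know at most that it avoids some other values. Its conditional probability of success is at least $\mu_{jk}(b)$. Given the earlier stages, we obtain $\Pp(K\ge a)\le e^{-(1-\delta)d_ka}$.

By~\eqref{eq:kappa}, $p_{kk}^{-r}\le e^{(1-2\delta)d_k}$. The conditional mean of $(\eta p_{kk}^K)^{-r}$ is thus at most $\eta^{-r}/(1-e^{-\delta})$. After $\lceil U/(\delta\eta\tau)\rceil$ stages the path is at a slot with time at least $U$, and the value there is at most $h^+(U)$. Multiplying the conditional bounds proves the lemma.
\end{IEEEproof}

\subsection{Coexistence of Large and Small Values}\label{sec:cells}

Suppose $B\ge2$ and let $\ell=\lfloor\tau/3\rfloor$, so that $3\ell\le\tau\le5\ell$. \emph{Block} $m\ge0$ is the time interval $[m\ell,(m+1)\ell)$. The \emph{cell} $[j,m]$ consists of the $\ell$ slots of node $j$ in block $m$. We group the blocks into consecutive \emph{epochs} of seven blocks each. For each link $(j,k)$, we \emph{join} $[j,m]$ to $[k,m-1]$ and to $[k,m-2]$.

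Two consequences of (A2) will be used.
\begin{itemize}
\item[(F1)] Let $(j,u)$ and $(k,v)$ be slots in joined cells, with $u>v$. Then $u-v\le B$, so this pair contributes at least $(\eta/\tau)[f(h_j(u))-f(h_k(v))]^2$ to $D_u(f)$.
\item[(F2)] If $u$ is the last time of a block, then every slot of that block has coefficient at least $2\eta^2/3$ in $\Psi_u$.
\end{itemize}
The cells of an epoch form a connected graph. Indeed, let $m$ be its central block. Every cell is within three steps of block $m$, since every node has an incoming and an outgoing link. Moreover, each link $(j,k)$ gives the path
\begin{equation}\label{eq:three}
[j,m],\quad[k,m-1],\quad[j,m+1],\quad[k,m].
\end{equation}

\begin{lemma}\label{lem:iso}
Let $1\le L\le\ell/3$, and label each slot of an epoch as high, low or middle. Suppose that some cell has at least $L$ high slots and some cell has at least $L$ low slots. Then the epoch has at least $L$ middle slots, or it has two joined cells with at least $L\ell/3$ high--low pairs of slots between them.
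\end{lemma}

\begin{IEEEproof}
Suppose neither holds. Then every cell has at least $\ell/3$ high slots or at least $\ell/3$ low slots. A cell joined to one with at least $L$ high slots has fewer than $\ell/3$ low slots. It therefore has at least $\ell/3\ge L$ high slots. By connectivity, every cell has at least $\ell/3$ high slots. The cell with $L$ low slots now forms $L\ell/3$ such pairs with any cell joined to it, a contradiction.
\end{IEEEproof}

We can now prove the main estimate.

\begin{thm}\label{thm:upper}
Assume (A1) and (A2), and let $0<r<\kappa$. There are $C$ and $B_0$, depending only on $\eta,\kappa,r$, such that for $B\ge B_0$ and every node $i$,
\[
\Pp(W_i\le\epsilon)\le C\epsilon^r\qquad\text{for all }0<\epsilon<1 .
\]
\end{thm}

\begin{IEEEproof}
We use a small $\rho>0$ and a large integer $L$, chosen below. Take $B_0=9L$, so that $L\le\ell/3$. Let $N=\lceil\rho\log(1/\epsilon)\rceil$ and $U=7N\ell$. Start with the threshold $\theta_0=2^{7N}\eta^{-2L}\epsilon$. Halve it at the last time of each of the first $7N$ blocks, and otherwise keep it constant. Its final value is $\eta^{-2L}\epsilon\ge\epsilon$. Consider the event
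\[
\mathcal G=\{h^+(U)\ge2\eta^{-2L}\theta_0\}.
\]
We claim that on $\mathcal G\cap\{M_\infty\le\epsilon\}$, each of the first $N$ epochs contributes at least $c_1L$ to $\Gamma$, where $c_1>0$ depends only on $\eta$.

Fix such an epoch and let $\theta^*$ be the threshold at its last time. Call a slot low if its value is at most $\theta^*$, high if its value is at least $2\theta^*$, and middle otherwise. The five inner blocks contain $\tau$ consecutive times. Among the slots with these times, one has value at least $h^+(U)$ and one has value at most $h_\infty\le\epsilon$. By~\eqref{eq:line}, the $2L$ consecutive slots that begin with the first one are high. Likewise, the $2L$ consecutive slots that end with the second one are low. Each run lies in the epoch and meets at most two cells, so Lemma~\ref{lem:iso} applies.

Let $c_*$ be the minimum of $e^{-z}-e^{-2z}$ over $2^{-7}\le z\le1$. Throughout the epoch, $\theta^*\le\theta_u\le2^7\theta^*$. So $f_{\theta_u}$ differs by at least $c_*$ between a high and a low slot. By (F1), $L\ell/3$ such pairs contribute at least $c_0\eta c_*^2L/15$ to $\Gamma$. Next, take a middle slot with value $y$, and let $u$ be the last time of its block. Then $f_{\theta_u}(y)-f_{\theta_{u-1}}(y)\ge c_*$. By (F2), $L$ middle slots contribute at least $2\lambda\eta^2c_*L/3$. This proves the claim.

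Let $r'=(r+\kappa)/2$, and let $A$ be the constant of Lemma~\ref{lem:path} for $r'$. Lemma~\ref{lem:gain}, the claim, and Markov's inequality give
\[
\Pp(W_i\le\epsilon)\le\Pp(M_\infty\le\epsilon)\le e^{1-c_1LN}+\big(2^{7N+1}\eta^{-4L}\epsilon\big)^{r'}A^{1+7N/3}.
\]
First choose $\rho$ so that $(2^{7r'}A^{7/3})^{\rho}\le e^{r'-r}$. Then choose $L\ge r/(c_1\rho)$. Both terms are now at most $C\epsilon^r$.
\end{IEEEproof}

\subsection{Long Silences}

For the converse we condition on a silence. We must check that this conditioning does not make the weight large before the silence begins.

\begin{thm}\label{thm:lower}
Assume (A1) and (A2), and let $i$ be a node with $\kappa_i=\kappa$. For $B\ge B_0$,
\[
\Pp(W_i\le\epsilon)\ge c\,\epsilon^{\kappa}\quad\text{for }e^{-\sqrt B}\le\epsilon\le1,\qquad\text{and}\qquad\E W_i^{-\kappa}\ge c\sqrt B .
\]
For each $r>\kappa$ there are $c$ and $B_0$ such that $\E W_i^{-r}\ge e^{cB}$ for $B\ge B_0$.
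\end{thm}

\begin{IEEEproof}
Let $K\ge1$ satisfy $\zeta:=K/(\eta\tau)\le1/2$. Let $\mathcal A$ be the event that no link ever reads any of the slots $(i,0),\ldots,(i,K-1)$. For each delay variable on a link into $i$, this event excludes a set of values of probability at most $\zeta$. These probabilities add up to $d_iK$. Since $-\log(1-y)\le(1+2\zeta)y$ for $0\le y\le\zeta$,
\[
\Pp(\mathcal A)\ge e^{-(1+2\zeta)d_iK}.
\]
Given $\mathcal A$, the delays remain independent, and the probability of each value increases by a factor of at most $1+2\zeta$. The distribution of $\beta(u+1)$ is unchanged for $u\ge K+B$.

On $\mathcal A$ we have $h_i(K)=p_{ii}^K$, and $h_j(u)=0$ for $j\ne i$ and $u\le K$. Replace the values at all times before $K$ by zero. On $\mathcal A$, the resulting array still satisfies~\eqref{eq:back} for $u\ge K$. Let $\tilde M_u$ be the analogue of $M_u$ for this array. Then $\tilde M_K=\pi_ip_{ii}^K$, and $\tilde M_u=M_u$ for $u\ge K+B$.

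By (A2), $\mu_{jk}(b)\le\Pp(\beta_{jk}\ge b)/(\eta^2(\tau-b))$. For $u=K+v$ with $0\le v<B$, identity~\eqref{eq:incr} therefore gives
\[
\E_u[\tilde M_{u+1}-\tilde M_u\mid\mathcal A]\le2\zeta\sum_{(j,k)\in E}q_{jk}\sum_{b=0}^{v}\mu_{jk}(b)h_k(u-b)\le\frac{2\zeta}{\eta^2(\tau-v)}\tilde M_u .
\]
From time $K+B$ on, $\tilde M_u$ is a martingale given $\mathcal A$. Since $\sum_{v<B}1/(\tau-v)\le\log\tau$, we get $\E[W_i\mid\mathcal A]\le p_{ii}^K\tau^{2\zeta/\eta^2}$. By Markov's inequality and $e^{-d_i}=p_{ii}^\kappa$,
\begin{equation}\label{eq:silence}
\Pp\big(W_i\le2p_{ii}^K\tau^{2\zeta/\eta^2}\big)\ge\tfrac12\,p_{ii}^{(1+2\zeta)\kappa K}.
\end{equation}

For $e^{-\sqrt B}\le\epsilon\le1$, take the least $K$ with $3p_{ii}^K\le\epsilon$. Then $K\le C\sqrt B$, so $\zeta K\le C$. For large $B$ we also have $\zeta\le1/2$ and $2\tau^{2\zeta/\eta^2}\le3$. Thus~\eqref{eq:silence} gives the tail bound. Integrating it against $\kappa\epsilon^{-\kappa-1}d\epsilon$ gives the bound on $\E W_i^{-\kappa}$.

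For $r>\kappa$, choose $0<\zeta_0\le1/2$ with $(1+2\zeta_0)\kappa<r$, and take $K=\lfloor\zeta_0\eta\tau\rfloor$. Then~\eqref{eq:silence} gives
\[
\E W_i^{-r}\ge2^{-r-1}\tau^{-r/\eta^2}p_{ii}^{-(r-(1+2\zeta_0)\kappa)K}.
\]
As $p_{ii}\le1-\eta$, this is at least $e^{cB}$ for large $B$.
\end{IEEEproof}

Applying Theorem~\ref{thm:upper} with an exponent between $r$ and $\kappa$, we obtain the threshold.

\begin{cor}\label{cor:moments}
Assume (A1) and (A2). If $0<r<\kappa$, then $\max_i\E W_i^{-r}\le C$ for all $B\ge B_0$. If $r\ge\kappa$, then $\max_i\E W_i^{-r}\to\infty$ as $B\to\infty$.
\end{cor}

\section{Push-Sum with Noise}\label{sec:noise}

Now let each node $j$ add a term $\xi_j(t)$ to $s_j(t)$ at every time $t\ge1$. These terms are independent of each other and of the delays, with mean zero and variance $\sigma^2>0$. The target is the average of everything supplied so far, and the error is measured against it:
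\[
\bar x(t)=\frac1n\sum_j\Big(s_j(0)+\sum_{t'=1}^t\xi_j(t')\Big),\qquad\MSE_i=\lim_{t\to\infty}\E\big(x_i(t)-\bar x(t)\big)^2 .
\]
The coefficient of $\xi_j(t-u)$ in $x_i(t)-\bar x(t)$ is $(h_j(u)-w_i(t)/n)/w_i(t)$. The coefficient of $s_j(0)$ is the same expression with $u=t$. The convergence in~\eqref{eq:limit} is uniform and geometric, so the limit exists and
\begin{equation}\label{eq:mse}
\MSE_i=\frac{\sigma^2}{\bar w_i^2}\,\E\big[R\,W_i^{-2}\big],\qquad R=\sum_{u\ge0}\sum_j\big(h_j(u)-h_\infty\big)^2 .
\end{equation}

Let $\gamma$ be the algebraic connectivity of $G$, that is, the largest number such that
\[
\sum_{(j,k)\in E}(y_j-y_k)^2\ge\gamma\min_z\sum_j(y_j-z)^2\quad\text{for all }y\in\mathbb R^n .
\]
It satisfies $n^{-2}\le\gamma\le4/\eta$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:R}
Assume (A1), (A2) and $B\ge2$. For every $\nu\ge1$ we have $\|R\|_\nu\le C/\gamma$.
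\end{lemma}

\begin{thm}\label{thm:noise}
Assume (A1) and (A2). There are $c$, $C$ and $B_0$, depending only on $\eta$ and $\kappa$, such that the following hold for $B\ge B_0$.
\begin{enumerate}
\item If $\kappa>2$, then $c\sigma^2B^2\le\MSE_i\le C\sigma^2B^2/\gamma$ at every node.
\item If $\kappa=2$, then $\max_i\MSE_i\ge c\sigma^2B^{5/2}$.
\item If $\kappa<2$, then $\sigma^2e^{cB}\le\max_i\MSE_i\le C\sigma^2\eta^{-2(n+1)\tau}/\gamma$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The terms with $u=0$ give $R\ge(1-h_\infty)^2+h_\infty^2\ge1/2$. Since $\bar w_i$ is of order $1/\tau$, formula~\eqref{eq:mse} gives $\MSE_i\ge c\sigma^2B^2\,\E W_i^{-2}$. The lower bounds follow from Theorem~\ref{thm:lower} and from $\E W_i^{-2}\ge1$, which is Jensen's inequality.

If $\kappa>2$, choose conjugate exponents $\nu,\nu'\in(1,\infty)$ with $2\nu'<\kappa$. H\"older's inequality, Lemma~\ref{lem:R} and Corollary~\ref{cor:moments} give
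\[
\E[RW_i^{-2}]\le\|R\|_\nu\,\|W_i^{-2}\|_{\nu'}\le C/\gamma .
\]
The upper bound in the third case follows from~\eqref{eq:limit} and $\E R\le C/\gamma$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

Take uniform delays on a network in which every node has equal in-degree and out-degree, such as an undirected network. Use the equal shares $p_{kj}=1/(d_j+1)$. Then $\pi_j=(d_j+1)/(d_{\max}+1)$, and both conditions hold with $\eta=1/(d_{\max}+1)$. The function $d/\log(d+1)$ is increasing, so $\kappa$ is determined by the smallest degree $d_{\min}$.
\begin{center}
\begin{tabular}{c|cccc}
$d_{\min}$&1&2&3&4\\\hline
$\kappa$&1.44&1.82&2.16&2.49\\
growth of $\max_i\MSE_i$ in $B$&$e^{\Theta(B)}$&$e^{\Theta(B)}$&$\Theta(B^2)$&$\Theta(B^2)$
\end{tabular}
\end{center}
Directed and undirected rings are on the exponential side, and so is any network with a single node of degree one or two. On bounded-degree expanders with $d_{\min}\ge3$, the error is $\Theta(\sigma^2B^2)$ uniformly in $n$.

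For general shares, $\kappa>2$ is equivalent to the local rule
\[
p_{ii}>e^{-d_i/2}\quad\text{at every node } i .
\]
Replacing any protocol $P$ by $\frac23I+\frac13P$ enforces this rule, since then $\kappa\ge1/\log(3/2)>2$. The change preserves $\pi$ and reduces $\eta$ by a factor of at most three. The exponential amplification is caused by the randomness of the delays: with fixed delays of any length, $W_i=1$.

\section{Concluding Remarks and Future Work}\label{sec:future}

Under long, nearly uniform, independent delays, the negative moments of the Push-Sum weights have a threshold that depends only on in-degrees and self-weights. For independent additive noise, it separates quadratic from exponential growth of the error in $B$.

Several questions remain. Our constants depend on $\eta$, which can be exponentially small in $n$ on unbalanced networks, and we do not know whether bounds on the degrees and on the entries of $P$ would suffice. For small $B$, or for distributions that violate (A2), we have only the exponent of Theorem~\ref{thm:any}, which we have not optimized. At $\kappa=2$ we have no upper bound to match $B^{5/2}$. Finally, the results describe the steady state, and do not cover the initial period during which the links fill with messages.

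\section{Appendix: Proof of Lemma \ref{lem:R}}

We write $\Psi_u((y-z)^2)$ for $\Psi_u$ applied to the function $y\mapsto(y-z)^2$, and $D_u$ for~\eqref{eq:D} with the identity function. Let
\[
Q_u=\min_z\Psi_u\big((y-z)^2\big)=\Psi_u(y^2)-M_u^2/Z .
\]
For $f(y)=-(y-z)^2$, the quantity $J_j$ in the proof of Lemma~\ref{lem:step} is exactly the variance of $h_j(u)$ and the $H_{jk}$. Bounding it as in~\eqref{eq:J} gives
\begin{equation}\label{eq:diss}
\E_u\Psi_{u+1}\big((y-z)^2\big)\le\Psi_u\big((y-z)^2\big)-\eta^2D_u .
\end{equation}
Choosing the $z$ that is optimal at time $u$, we get $\E Q_{u+1}\le\E Q_u-\eta^2\E D_u$.

Next we prove a Poincar\'e inequality on an epoch $I$, by the usual comparison along paths~\cite{DS}. For a cell $X$, let $m_X$ be the mean of its values and $V_X$ the sum of their squared deviations from $m_X$. For two cells, the sum of the squared differences over all $\ell^2$ pairs of slots is
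\[
\ell\big[V_X+V_{X'}+\ell(m_X-m_{X'})^2\big].
\]
By (F1), with all cells taken in the epoch,
\[
\sum_XV_X+\ell\sum_{X,X'\text{ joined}}(m_X-m_{X'})^2\le C\sum_{u\in I}D_u .
\]
The cell graph has degrees at most $4/\eta$. So each of its edges lies on at most $C$ paths of length at most three. Use the paths~\eqref{eq:three} and the definition of $\gamma$ for the cells of the central block. Connect every other cell to that block by a path of length at most three. Since $\gamma\le4/\eta$, this gives
\[
\min_z\sum_X(m_X-z)^2\le\frac C\gamma\sum_{X,X'\text{ joined}}(m_X-m_{X'})^2 .
\]

Let $u_0$ and $u_1$ be the first and last times of $I$. The functional $\Psi_{u_1}$ involves only slots of the epoch, with coefficients at most $1$. Therefore
\[
Q_{u_1}\le\min_z\sum_{u\in I}\sum_j(h_j(u)-z)^2\le\frac C\gamma\sum_{u\in I}D_u .
\]
It follows that $\E Q_{u_1+1}\le(C/\gamma)(\E Q_{u_0}-\E Q_{u_1+1})$. As $Q_0\le1$, we conclude that $\E Q_u\le Ce^{-c\gamma u/\ell}$.

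Let $R_m$ be the part of $R$ that comes from block $m$, and let $u$ be the last time of that block. By (F2),
\begin{equation}\label{eq:Rm}
R_m\le C\,\Psi_u\big((y-h_\infty)^2\big)=C\big[Q_u+(M_\infty-M_u)^2/Z\big].
\end{equation}
By~\eqref{eq:diss}, $\Psi_u(y^2)$ is a bounded supermartingale, and its limit is $Zh_\infty^2=M_\infty^2/Z$. Hence
\[
\E(M_\infty-M_u)^2/Z=\E[M_\infty^2-M_u^2]/Z\le\E Q_u ,
\]
and so $\E R_m\le Ce^{-c\gamma m}$.

The inequality in~\eqref{eq:Rm} also gives $R_m\le C[\Psi_u(y^2)+Zh_\infty^2]$. Lemma~\ref{lem:step} with $\phi(y)=y$ shows that $\E\exp(\lambda\Psi_u(y^2))\le e^\lambda$. By Fatou's lemma, the same bound holds for the limit $Zh_\infty^2$. So every moment of $R_m$ is bounded by a constant. By the Cauchy--Schwarz inequality,
\[
\E R_m^\nu\le(\E R_m)^{1/2}(\E R_m^{2\nu-1})^{1/2}\le Ce^{-c\gamma m}.
\]
Summing $\|R_m\|_\nu$ over $m$ gives $\|R\|_\nu\le C/\gamma$. \hfill$\blacksquare$

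\begin{thebibliography}{17}

\bibitem{kempe}
D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003, pp. 482--491.

\bibitem{TR}
K.~I. Tsianos and M.~G. Rabbat, ``The impact of communication delays on distributed consensus algorithms,'' arXiv:1207.5839, 2012.

\bibitem{benezit}
F.~B\'en\'ezit, V.~Blondel, P.~Thiran, J.~Tsitsiklis, and M.~Vetterli, ``Weighted gossip: Distributed averaging using non-doubly stochastic matrices,'' in \emph{Proc. IEEE ISIT}, 2010, pp. 1753--1757.

\bibitem{HC}
C.~N. Hadjicostis and T.~Charalambous, ``Average consensus in the presence of delays in directed graph topologies,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~3, 2014.

\bibitem{NO}
A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Transactions on Automatic Control}, vol.~60, no.~3, 2015.

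\bibitem{AR}
M.~Assran and M.~Rabbat, ``Asynchronous gradient-push,'' arXiv:1803.08950, 2018.

\bibitem{SOP}
A.~Spiridonoff, A.~Olshevsky, and I.~Ch. Paschalidis, ``Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions,'' arXiv:1811.03982, 2018.

\bibitem{RGLT}
P.~Rezaienia, B.~Gharesifard, T.~Linder, and B.~Touri, ``Push-sum on random graphs,'' arXiv:1708.00915, 2017.

\bibitem{GG}
B.~Gerencs\'er and L.~Gerencs\'er, ``Tight bounds on the convergence rate of generalized ratio consensus algorithms,'' arXiv:1901.11374, 2019.

\bibitem{GK}
B.~Gerencs\'er and M.~Kornyik, ``On convergence rate bounds for Markovian push-sum algorithms,'' arXiv:2611.30824, 2026.

\bibitem{GH}
B.~Gerencs\'er and J.~M. Hendrickx, ``Push sum with transmission failures,'' arXiv:1504.08193, 2015.

\bibitem{DL}
R.~Durrett and T.~M. Liggett, ``Fixed points of the smoothing transformation,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~64, pp. 275--301, 1983.

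\bibitem{Liu}
Q.~Liu, ``Asymptotic properties and absolute continuity of laws stable by random weighted mean,'' \emph{Stochastic Processes and their Applications}, vol.~95, 2001.

\bibitem{MO}
P.~M\"orters and M.~Ortgiese, ``Small value probabilities via the branching tree heuristic,'' \emph{Bernoulli}, vol.~14, 2008.

\bibitem{FH}
P.~Frasca and J.~M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol.~49, no.~8, 2013.

\bibitem{NOz}
A.~Nedi\'c and A.~Ozdaglar, ``Convergence rate for consensus with delays,'' \emph{Journal of Global Optimization}, vol.~47, no.~3, pp. 437--456, 2010.

\bibitem{DS}
P.~Diaconis and D.~Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{The Annals of Applied Probability}, vol.~1, no.~1, pp. 36--61, 1991.

\end{thebibliography}
\end{document}
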